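# A Correction and a Direct Proof for the Fast Moving-Average Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** La Vecchia, Moor and Scaillet claim that their fast moving-average bootstrap approximates the laws of a signed and a quadratic studentized statistic with error $o_p(T^{-1/2})+O_p(B_T^{-q})+O_p(B_T/T)$. We show that the claim is false as stated. Both statistics lack a normalizing factor. Once it is restored, the signed claim still fails for the mean of i.i.d. exponential data. We then prove a corrected theorem, under explicit conditions on the kernel and on the dependence on the parameter. The quadratic claim holds for every bandwidth. For the signed statistic we identify the term that the bootstrap misses, and we recover the claimed rate by a simple correction. All these results follow from one Edgeworth expansion, which we prove without using any earlier expansion.

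## 1. Introduction

A bootstrap improves on the Gaussian approximation of a studentized mean by reproducing its skewness term, of order $T^{-1/2}$. La Vecchia, Moor and Scaillet (2020), henceforth LMS, propose to achieve this for time series by smoothing the moment indicators and resampling them independently. Their main result, Theorem 4, asserts that this Fast Moving-average Bootstrap (FMB) is higher-order correct for a signed statistic (part (i)) and a quadratic one (part (ii)). All our references are to their arXiv version.

**That theorem cannot be proved at its stated strength, because it is false.** One defect is a missing power of the bandwidth $B_T$, which is easily repaired. The other is substantive. Smoothing reduces skewness by a factor of order $B_T^{-1/2}$, so FMB reproduces the Gaussian law and misses the skewness term.

We prove what remains true. Part (ii) holds after renormalization, for all bandwidths. Part (i) holds exactly when the skewness term vanishes or is absorbed by the remainder. A modified procedure attains the bound of part (i) in general. We add two assumptions, because LMS impose no decay on the kernel and no smoothness in the parameter. Our counterexample satisfies these as well as theirs.

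The closest earlier expansions are those of Götze and Künsch (1996) and Lahiri (2007, 2010). They treat truncated lag windows and build on the theory of Götze and Hipp (1983). LMS adapt the first of them, and reach the quadratic statistic through the transformations of Chandra and Ghosh (1979). The recent Berry–Esseen bounds of Cai, Lu and Zhang (2026) and Jirak and Wu (2026) stop at order $T^{-1/2}$, so they do not resolve the term at issue. The kernel block bootstrap of Parente and Smith (2021) is an "$m$ out of $n$" scheme, to which our counterexample does not apply.

Our proof replaces this chain of expansions by one argument, which serves both statistics in both the original and the bootstrap sample. We split a test function by frequency. High frequencies are removed by conditioning on all but a few observations, and low frequencies are handled by one integration by parts. We need no truncation of the data, no expansion of a characteristic function and no polar coordinates. Kernels of unbounded support cost nothing extra.

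The ingredients have precedents. The conditioning argument is due to Götze and Hipp (1983). Isolating a frequency-dependent set of observations is familiar from U-statistics (Bickel, Götze and van Zwet, 1986). The integration by parts is a cumulant expansion in the tradition of Tikhomirov (1980) and Barbour (1986), close to that of Erdős, Krüger and Schröder (2019). Correcting skewness by a transformation is classical (Hall, 1992).

Section 2 defines FMB. Section 3 gives the assumptions, the theorem and the counterexample. Section 4 treats kernels and the correction. The proofs are in the Appendix, with three technical points in the Supplementary Material that follows it.

## 2. FMB methodology

Let $g_t(\beta)=g(\mathbb X_t,\beta)\in\mathbb R^r$ be moment indicators of a stationary process, with $\beta$ in a compact set $\mathcal B\subset\mathbb R^p$. Write $g_t=g_t(\beta_0)$. Let $B=B_T\to\infty$ with $B/T\to0$. For a kernel $k$, put $k_j=k(j/B)$ and $\kappa_j=\int k^j$, with $\kappa_1>0$. The smoothed indicators, their mean and their residuals are

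$$g_{T,t}(\beta)=B^{-1/2}\sum_{s=1}^Tk_{t-s}\,g_s(\beta),\qquad \bar g_T(\beta)=\frac1T\sum_{t=1}^Tg_{T,t}(\beta),\qquad \hat g_t=g_{T,t}(\hat\beta)-\bar g_T(\hat\beta).$$

With $\hat\Omega=\kappa_1^2(\kappa_2T)^{-1}\sum_t\hat g_t\hat g_t^\top$, define

$$\hat S=(T/B)^{1/2}\,\hat\Omega^{-1/2}\,\bar g_T(\beta_0),\qquad \hat Q=\|\hat S\|^2. \tag{1}$$

FMB draws $g_1^*,\dots,g_T^*$ with replacement from the $\hat g_t$, and computes

$$S^*=\Big(\sum_tg_t^*g_t^{*\top}\Big)^{-1/2}\sum_tg_t^*,\qquad Q^*=\|S^*\|^2 .$$

The statistics may be defined arbitrarily when a matrix is singular. The signed case is $r=p=1$, where $\bar g_T(\hat\beta)=0$ and the centering has no effect.

LMS claim that the Kolmogorov distances between $S^*$ and $\hat S$, and between $Q^*$ and $\hat Q$, are

$$o_p(T^{-1/2})+O_p(B^{-q})+O_p(B/T), \tag{2}$$

where $q$ is the Parzen exponent of the self-convolution of $k$.

They define the statistics with $T$ in place of $T/B$ in (1). Their statistics are thus $B^{1/2}\hat S$ and $B\hat Q$, and by Theorem 1 below the two distances then tend to $1/2$ and $1$. We use the normalization (1) from now on.

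## 3. Theory

Let $\{\mathcal D_t\}$ be sub-sigma-fields, and let $\mathcal D_a^b$ be generated by those with $a\le t\le b$. The positive constants $C,c,\delta$ may change between occurrences. Assumptions 1–7 are those of LMS, with the lowest moment order that their theorem allows.

**Assumption 1.** The only zero of $\mathbb E g_t(\beta)$ in $\mathcal B$ is $\beta_0$. The estimator $\hat\beta$ is strongly consistent, and $\hat\beta-\beta_0=O_p(T^{-1/2})$.

**Assumption 2.** $\mathbb E\|g_t\|^{24+\delta}<\infty$.

**Assumption 3.** For $m>\delta^{-1}$, the vector $g_t$ is within $\delta^{-1}e^{-\delta m}$ in $L^1$ of a $\mathcal D_{t-m}^{t+m}$-measurable vector.

**Assumption 4.** The strong mixing coefficient between $\mathcal D_{-\infty}^t$ and $\mathcal D_{t+m}^\infty$ is at most $\delta^{-1}e^{-\delta m}$.

**Assumption 5.** The matrix $\Sigma=\sum_j\mathbb Eg_0g_j^\top$ is nonsingular. For $\delta^{-1}<m<t$ and $\|\tau\|\ge\delta$,
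$$\mathbb E\Big|\mathbb E\big[e^{i\tau^\top(g_{t-m}+\dots+g_{t+m})}\mid\mathcal D_j:j\ne t\big]\Big|\le e^{-\delta}.$$

**Assumption 6.** For $t,m,n\ge1$ and $A\in\mathcal D_{t-n}^{t+n}$,
$$\mathbb E\big|\mathbb P[A\mid\mathcal D_j:j\ne t]-\mathbb P[A\mid\mathcal D_j:0<|j-t|\le m+n]\big|\le\delta^{-1}e^{-\delta m}.$$

**Assumption 7.** For some $b,\delta>0$, almost surely, the function
$$f(\beta)=\limsup_{T\to\infty}\ \sup_{b<\|\tau\|<e^{\delta T}}\Big|T^{-1}\sum_te^{i\tau^\top g_{T,t}(\beta)}\Big|$$
is continuous at $\beta_0$ and satisfies $f(\beta_0)<1$.

We add the following two conditions.

**Assumption 8.** For some $q\in\{1,2\}$, uniformly in $j\ge0$,
$$|k_{\pm j}|+B^{-1}\Big|\sum_{i>j}k_{\pm i}\Big|\le C(1+j/B)^{-1-\delta},$$
$$B^{-1}\sum_ik_i=\kappa_1+O(B^{-q}),\qquad B^{-1}\sum_ik_ik_{i+j}=\kappa_2+O\big((1+j^2)B^{-q}\big).$$

**Assumption 9.** (a) There are functions $\dot g_t$ and $L_t$ of $\mathbb X_t$ such that, on $\mathcal B$,
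$$\|g_t(\beta)-g_t-\dot g_t(\beta-\beta_0)\|\le L_t\|\beta-\beta_0\|^2.$$
The matrix $\dot g_t$ satisfies Assumptions 2 and 3, and $\mathbb EL_t^{24}<\infty$.

(b) Put $Z=\kappa_1^{-1}(T/B)^{1/2}\bar g_T(\beta_0)$. For some matrix $H$ and some $\eta_T=o(T^{-1/2})$,
$$\mathbb P\big[\|\hat\beta-\beta_0-T^{-1/2}HZ\|>\eta_T\big]=O(\rho_T),\qquad\text{where }\ \rho_T:=\eta_T+B^{-q}+B/T .$$

Assumption 8 covers both kernels of LMS (Section 4.1). Assumption 9(b) is a quantitative form of asymptotic linearity; compare Remark 3.1 of Lahiri (2010). Some control of the dependence on $\beta$ is needed because $\hat\Omega$ is evaluated at $\hat\beta$. For instance, multiplying $g_t(\beta)$ by $1+\|\beta-\beta_0\|^{1/2}$ changes neither $g_t$ nor the root $\hat\beta$, yet it perturbs $\hat Q$ at order $T^{-1/4}$.

When $r=p=1$, write $\sigma^2=\Sigma$ and

$$\gamma=\sigma^{-3}\sum_{i,j}\mathbb E[g_0g_ig_j],\qquad \nu=\frac H\sigma\sum_j\operatorname{Cov}(g_0,\dot g_j),\qquad p_1(x)=\frac\gamma6(2x^2+1)+\nu x^2 .$$

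**Theorem 1.** *Let Assumptions 1–9 hold.*

*(i) If $r=p=1$, then*
$$\sup_x\big|\mathbb P[\hat S\le x]-\Phi(x)-T^{-1/2}p_1(x)\phi(x)\big|=O(\rho_T),\qquad \sup_x\big|\mathbb P^*[S^*\le x]-\Phi(x)\big|=O_p(\rho_T).$$

*(ii) For all $r\ge p$,*
$$\sup_x\big|\mathbb P^*[Q^*\le x]-\mathbb P[\hat Q\le x]\big|=O_p(\rho_T),$$
*and both laws are within $O_p(\rho_T)$ of the $\chi^2_r$ law.*

Part (ii) gives the bound (2) for the quadratic statistic, without the condition $\log T=o(B)$ of LMS. The $\chi^2_r$ approximation satisfies the same bound.

By part (i), the bound (2) holds for the signed statistic if and only if $\gamma=\nu=0$ or $T^{-1/2}=O(B^{-q}+B/T)$. So whenever $p_1\neq0$, it fails for all the bandwidths at which LMS assert higher-order correctness.

**Example 2 (a counterexample).** Let the $X_t$ be i.i.d. exponential with mean $\beta_0=3$. Take
$$g_t(\beta)=X_t-\beta,\qquad \mathcal B=[2,4],\qquad k(x)=(1-|x|)_+,\qquad B=\lfloor T^{1/3}\rfloor.$$
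All moments exist and $q=2$. In SM.3 we verify Assumptions 1–9, with $\rho_T=O(T^{-2/3})$. Since $\gamma=2$,
$$\mathbb P[\hat S\le0]-\mathbb P^*[S^*\le0]=\frac1{3\sqrt{2\pi T}}+O_p(T^{-2/3}),$$
whereas (2) is $o_p(T^{-1/2})$. The two events depend only on the signs of the numerators. Hence no other normalization or variance estimator can rescue the claim.

The error in LMS is in their Section SM.5. There a central limit theorem is invoked to conclude that $\mathbb Eg_{T,t}^3$ tends to $\sum_{i,j}\mathbb E[g_0g_ig_j]$. In fact $\mathbb Eg_{T,t}^3=O(B^{-1/2})$.

## 4. Implementation aspects

### 4.1. Admissible kernels

The truncated kernel $1_{[-1,1]}$ satisfies Assumption 8 with $q=1$, by counting.

The triangular kernel with integer $B$ satisfies it with $q=2$. Indeed $\sum k_i=B$, $\sum k_i^2=(2B^2+1)/(3B)$ and $\sum(k_i-k_{i+j})^2\le2j^2/B$.

The kernel $k(x)\propto J_1(6\pi x/5)/x$, which induces the Quadratic Spectral window, also satisfies it with $q=2$. For large $x$ we have $k(x)=Cx^{-3/2}\cos(6\pi x/5-3\pi/4)+O(x^{-5/2})$, so summation by parts gives the first line. The Fourier transform of $k$ has compact support. For large $B$, Poisson summation therefore replaces both sums in the second line by the corresponding integrals.

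In all three cases $q$ is the Parzen exponent.

### 4.2. Restoring the skewness term

Let $r=p=1$. Let $\tilde S$ be the statistic $\hat S$ with $\hat\Omega$ evaluated at the hypothesized value $\beta_0$, as is natural when inverting a test. This removes the term $\nu x^2$. Let $\gamma^*$ be the sample skewness of $\hat g_1,\dots,\hat g_T$, and let $\kappa_{3,T}=B^{-1}\sum_ik_i^3$. Define

$$S^{**}=S^*-\hat\varepsilon\,(2S^{*2}+1),\qquad \hat\varepsilon=\frac{\kappa_2^{3/2}}{6\kappa_{3,T}}\Big(\frac BT\Big)^{1/2}\gamma^* .$$

**Corollary 3.** *Under Assumptions 1–9, if $\kappa_{3,T}$ stays away from zero, then*
$$\sup_x\big|\mathbb P^*[S^{**}\le x]-\mathbb P[\tilde S\le x]\big|=O_p(\rho_T).$$

The modified procedure thus attains (2), and it still needs no estimation on the bootstrap samples.

## Appendix: Proofs

In A.1 we expand the law of a linear form studentized by a quadratic form. We apply the result to the original sample in A.2 and to the bootstrap sample in A.3. Together these prove Theorem 1. In A.4 we prove Corollary 3.

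We write $\|\cdot\|_n$ for the $L^n$ norm, $|\cdot|_2$ for the Euclidean norm of an array, and $\operatorname{cum}$ for joint cumulants. Put $\ell=\log T$. We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le C\ell^Cy$. A quantity is *negligible* if it is $O(T^{-n})$ for every $n$.

Besides the moment–cumulant formula, we use three textbook facts.

* **Covariance inequality** (Davydov, 1968). If $\alpha$ is the mixing coefficient between $W$ and $W'$, and $1/n+1/n'<1$, then $|\operatorname{Cov}(W,W')|\le C\alpha^{1-1/n-1/n'}\|W\|_n\|W'\|_{n'}$.
* **Smoothing** (Bhattacharya and Ranga Rao, 1976, Sections 3 and 11). Let $\Upsilon$ be a signed measure with density at most $C(1+\|z\|)^3\phi(z)$ in modulus. The $\varepsilon$-neighborhood of the boundary of any convex set has $|\Upsilon|$-measure at most $C\varepsilon$. If $\mu,\psi$ are probability measures and $\psi\{\|z\|\le\varepsilon\}\ge3/4$, then, with suprema over convex sets,
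$$\sup_A|(\mu-\Upsilon)(A)|\le C\sup_A|((\mu-\Upsilon)*\psi)(A)|+C\varepsilon.$$
* **Bernstein's inequality.** If $|h|\le1$ and the Fourier transform of $h$ is supported in $\{\|\tau\|\le\lambda\}$, then the derivatives of $h$ of order $n$ are bounded by $C_n\lambda^n$.

### A.1. A common Edgeworth expansion

Let $T^{-2/3}\le\rho\le1$. Consider weights $w_s$ and a symmetric matrix $a=(a_{su})$, with $1\le s,u\le T$, such that

$$|w_s|\le C,\qquad \sum_s|w_s-1|\le C\rho T,\qquad |w_s-1|\le\tfrac12\ \text{ and }\ |w_{s+1}-w_s|\le \tfrac CT\ \text{ for }\tfrac T3\le s\le\tfrac{2T}3, \tag{3}$$

$$|a_{su}|\le C/T,\qquad\sum_u|a_{su}|\le C\rho,\qquad|a\mathbf 1|_2\le C\rho^{3/2}T^{1/2}. \tag{4}$$

Let $\mathcal L$ be a linear map, of norm at most $C$, from $\mathbb R^r$ to the symmetric matrices. Put

$$Z=T^{-1/2}\sum_sw_sg_s,\qquad V=\sum_{s,u}a_{su}\big(g_sg_u^\top-\mathbb Eg_sg_u^\top\big)+T^{-1/2}\mathcal LZ,\qquad C_j=\mathbb E[Z_jV].$$

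Fix a smooth map $M$ on the symmetric matrices, with bounded derivatives, such that $M(v)=(I+v)^{-1/2}$ for $\|v\|\le1/4$. We take $M(v)$ symmetric with eigenvalues in $[1/2,2]$ for all $v$. Let $\Upsilon$ have density $(1+p_\Upsilon)\phi$, where

$$p_\Upsilon(z)=\frac16\sum_{i,j,l}\operatorname{cum}(Z_i,Z_j,Z_l)\big(z_iz_jz_l-3z_i1_{j=l}\big)-\frac12\sum_j\Big\{z_j\big(z^\top C_jz-\operatorname{tr}C_j\big)-(C_jz)_j\Big\}. \tag{5}$$

This polynomial is odd.

**Theorem 4.** *Let $\{g_t\}$ be centered and stationary, with $\Sigma=I$ and $\mathbb E\|g_t\|^{24}\le C$. Let Assumptions 3–6 hold, the inequality in Assumption 5 being required only for $b\le\|\tau\|\le\rho^{-1/3}$, with $b$ a constant. Under (3) and (4),*
$$\sup_{A\text{ convex}}\big|\mathbb P[M(V)Z\in A]-\Upsilon(A)\big|\le C\rho .$$
*The constant depends only on $r$, $M$ and the constants in the hypotheses.*

Let $X_\alpha$ run over the scalar coordinates of $g_1,\dots,g_T$. We prove the following routine bounds in SM.1.

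**Lemma 5.** *Let $n\in\{20,24\}$. Suppose that $\{g_t\}$ is centered, satisfies Assumptions 3 and 4, and has bounded moments of an order above $n$. Then a joint cumulant of at most $n$ coordinates is $O(e^{-cD})$, where $D$ is the diameter of their times. Moreover, for all arrays $x$,*
$$\Big\|\sum x_\alpha X_\alpha\Big\|_n\le C|x|_2,\qquad\Big\|\sum x_{\alpha\alpha'}\big(X_\alpha X_{\alpha'}-\mathbb EX_\alpha X_{\alpha'}\big)\Big\|_{n/2}\le C|x|_2 .$$

**Proof of Theorem 4.** We may assume that $\rho$ is small, and hence that $T$ is large. We often use $T^{-1/2}\le\rho^{3/4}$.

**Step 1: sizes.** By (4), each row of $a$ has Euclidean norm at most $C(\rho/T)^{1/2}$. Write $\partial_\alpha=\partial/\partial X_\alpha$. Lemma 5 gives

$$\|Z\|_{20}\le C,\qquad\|V\|_{10}\le C\rho^{1/2},\qquad\|\partial_\alpha V\|_{20}\le C(\rho/T)^{1/2},\qquad\|\partial_\alpha\partial_{\alpha'}V\|\le C/T. \tag{6}$$

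It also gives $\sum_{\alpha,\alpha'}|\operatorname{cum}(Z_j,X_\alpha,X_{\alpha'})|\le CT^{1/2}$. Hence the coefficients in (5) are $O(T^{-1/2})$.

Let $c_s=\mathbb E[g_sZ^\top]$. By (3) and the decay of covariances, the matrices $T^{1/2}c_s-I$ are bounded, and their norms sum to $O(\rho T)$. The operator norm of $a$ is at most $C\rho$. With the last bound in (4), we obtain

$$\operatorname{Var}Z=I+O(\rho),\qquad|ac|_2\le C\rho^{3/2}. \tag{7}$$

**Step 2: smoothing.** Take a symmetric Schwartz probability density whose Fourier transform is supported in the unit ball. Let $\psi$ be this density rescaled by the factor $\rho$. By the smoothing inequality, it suffices to prove

$$\mathbb E\,h(M(V)Z)=\int h\,d\Upsilon+O(\rho),\qquad h=1_A*\psi,\quad A\text{ convex}. \tag{8}$$

By Chebyshev's inequality we may assume $A\subset\{\|z\|\le T\}$. The Fourier transform $\hat h$ is then supported in $\{\|\tau\|\le1/\rho\}$, and its derivatives of any fixed order are at most $T^C$.

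Put $m=\lceil\ell^2\rceil$, and replace $g_t$ by $\mathbb E[g_t\mid\mathcal D_{t-m}^{t+m}]$. By Assumption 3 and interpolation, the change is negligible in $L^{20}$. Its effect on (6)–(8) and on the bounds of Lemma 5 is therefore negligible. From now on, a function of $(g_s)_{s\le t}$ and a function of $(g_s)_{s\ge t+3m}$ have negligible covariance whenever their $L^3$ norms are at most $T^C$.

Let $\chi$ be smooth and even, equal to one on the unit ball and to zero outside the ball of radius two. Write $h=h_0+\sum_\lambda h_\lambda$, where

$$\hat h_0(\tau)=\hat h(\tau)\chi(\tau/\ell^3),\qquad\hat h_\lambda(\tau)=\hat h(\tau)\{\chi(\tau/2\lambda)-\chi(\tau/\lambda)\},$$

and $\lambda$ runs over the $O(\ell)$ values $2^j\ell^3\le1/\rho$, $j\ge0$. All these functions are bounded by $C$. Set $F_\lambda(z,v)=h_\lambda(M(v)z)$, and define $F_0$ likewise.

**Step 3: high frequencies.** We first isolate the use of Assumptions 5 and 6.

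**Lemma 6.** *Let $J\subset[T/3,2T/3]$ be an interval. Let $W$ be a function of $(g_s)_{s\notin J}$ with $\|W\|_2\le T^C$. If $\|\tau\|\le2/\rho$ and $|J|\min(1,\|\tau\|^2/T)\ge\ell^4$, then $\mathbb E[We^{i\tau^\top Z}]$ is negligible.*

*Proof.* Choose at least $c|J|/m$ points $t_j\in J$, spaced $7m$ apart and more than $m$ from the ends of $J$. With $u=T^{-1/2}\tau$, put

$$\xi_j=\exp\Big(iu^\top\sum_{|s-t_j|\le m}w_sg_s\Big),\qquad\varphi_j=\mathbb E\big[\xi_j\mid\mathcal D_s:0<|s-t_j|\le3m\big].$$

All factors of $We^{i\tau^\top Z}$ other than $\xi_j$, and all the $\varphi_i$, are measurable for $\sigma(\mathcal D_s:s\ne t_j)$. Assumption 6 extends from indicators to bounded variables by integration over level sets. It therefore lets us replace the $\xi_j$ by the $\varphi_j$, one at a time, with negligible error. By Cauchy–Schwarz and Assumption 4,

$$\big|\mathbb E[We^{i\tau^\top Z}]\big|\le\|W\|_2\prod_jf_j(u)^{1/2}+\text{negligible},\qquad f_j(u)=\mathbb E|\varphi_j|^2 .$$

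Suppose that $2b\le\|u\|\le2\rho^{-1/4}$. By (3), replacing each $w_s$ in $\xi_j$ by $w_{t_j}$ costs $O(\|u\|m^2/T)=o(1)$ in $L^1$. Assumption 5 at the frequency $w_{t_j}u$ and Jensen's inequality then give $f_j(u)\le1-c$.

The function $f_j$ is the characteristic function of a difference of two conditionally independent copies. Hence $1-f_j(2u)\le4(1-f_j(u))$. Repeated doubling gives $f_j(u)\le1-c\min(1,\|u\|^2)$ for all $\|u\|\le2\rho^{-1/4}$. The product is thus at most $e^{-c\ell^2}$. ∎

Fix $\lambda$, and choose $J\subset[T/3,2T/3]$ of length $\lceil\ell^5\max(1,T/\lambda^2)\rceil$. Write $V=V'+V''$, where $V''$ collects the centered terms that have an index in $J$. By Lemma 5 and $\lambda\le1/\rho$,

$$\lambda\|V''\|_{10}\le C\lambda(|J|\rho/T)^{1/2}\prec\rho^{1/2}\max(1,\lambda T^{-1/2})\le\rho^{1/4}.$$

Expand $F_\lambda(Z,V'+V'')$ in $V''$ to degree four. By Bernstein's inequality, the expected remainder is at most

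$$C\,\mathbb E\big(\lambda(1+\|Z\|)\|V''\|\big)^5\prec\rho^{5/4}.$$

The Taylor polynomial has negligible expectation. To see this, write $F_\lambda(z,v)=\int\zeta(\tau,v)e^{i\tau^\top z}d\tau$. The function $\zeta$ is supported in $\lambda/2\le\|\tau\|\le2/\rho$, and its derivatives in $v$ are at most $T^C$. Expand the powers of $V''$ into at most $T^C$ monomials in the $X_\alpha$, each of degree at most eight. Each monomial avoids a subinterval of $J$ of length at least $|J|/10$, and $V'$ avoids all of $J$. Lemma 6 applies on that subinterval, with $W$ equal to the monomial times a derivative of $\zeta(\tau,\cdot)$ at $V'$.

The integral $\int h_\lambda\,d\Upsilon$ is also negligible, because the Fourier transform of $\Upsilon$ has Gaussian decay and $\lambda\ge\ell^3$. Therefore

$$\sum_\lambda\Big|\mathbb EF_\lambda(Z,V)-\int h_\lambda\,d\Upsilon\Big|\prec\rho^{5/4}. \tag{9}$$

**Step 4: low frequencies.** Let $P_0(z,v)$ be the Taylor polynomial of degree two of $F_0(z,\cdot)$ at zero. By (6) and Bernstein's inequality, $\mathbb E|F_0(Z,V)-P_0(Z,V)|\prec\rho^{3/2}$.

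Call $P(z,v)$ *admissible* if it is a polynomial of degree at most two in $v$ whose coefficients have two properties:

* they and their derivatives of each fixed order are $\prec(1+\|z\|)^2$;
* they are Fourier integrals over $\{\|\tau\|\le T\}$, with total mass at most $T^C$.

The polynomial $P_0$ is admissible. Differentiating, or setting $v=0$, preserves admissibility.

Let $G\sim\mathcal N(0,\operatorname{Var}Z)$ be independent of the data, and put $Z_\theta=Z\sin\theta+G\cos\theta$.

**Lemma 7.** *Let $f=P(Z_\theta,V)$ with $P$ admissible. For every coordinate $X$ of any $g_t$,*
$$\mathbb E[Xf]=\sum_\alpha\operatorname{cum}(X,X_\alpha)\,\mathbb E\partial_\alpha f+\frac12\sum_{\alpha,\alpha'}\operatorname{cum}(X,X_\alpha,X_{\alpha'})\,\mathbb E\partial_\alpha\partial_{\alpha'}f+O_\prec(T^{-3/2}).$$

*Proof.* Let $U$ be the set of times within $9m$ of $t$. By Lemma 5, the terms with an index outside $U$ are negligible.

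By (6), the third derivatives of $f$ are $\prec T^{-3/2}$ in $L^2$. This remains true when the variables in $U$ are multiplied by a common factor in $[0,1]$. On both sides we may thus replace $f$ by its Taylor polynomial of degree two in these variables, taken at zero.

By linearity, it remains to treat $f=W\prod_{\alpha\in E}X_\alpha$. Here $E$ is a list of at most two indices in $U$, and the Taylor coefficient $W$ involves no variable in $U$. In the moment–cumulant formula for $\mathbb E[Xf]$, group the partitions by the block that contains $X$. The blocks that do not contain $W$ give exactly the two sums in the statement.

A cumulant containing both $X$ and $W$ is negligible. Indeed, order the indices in $E$ by their distance from $t$. Somewhere between distance zero and the outside of $U$ there is a gap of at least $3m$. By admissibility, $W$ is a superposition, of total mass at most $T^C$, of exponentials times monomials of degree at most four. Each of these factors into a function of $G$, a function of the times before $U$, and a function of the times after $U$. Apply the covariance inequality on each side of $t$. Every mixed moment then factors across the gap, up to a negligible error, and so the cumulant is negligible. ∎

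With $\partial_j=\partial/\partial z_j$, we have

$$\frac d{d\theta}\mathbb EP(Z_\theta,V)=\sum_j\mathbb E\big[(Z_j\cos\theta-G_j\sin\theta)\,\partial_jP(Z_\theta,V)\big].$$

Apply Lemma 7 to $\partial_jP$ and to each summand of $Z_j$. The remainders total $O_\prec(1/T)$. The chain rule produces the following terms.

1. The first derivatives that fall on $Z_\theta$ cancel the terms in $G_j$, by Gaussian integration by parts.
2. The first derivatives that fall on $V$ involve $\sum_\alpha\operatorname{cum}(Z_j,X_\alpha)\partial_\alpha V$. This equals $\mathbb E[Z_jT^{-1/2}\mathcal LZ]$ plus a linear form, whose norm is $O(\rho^{3/2})$ by (7).
3. The terms with $\partial_\alpha\partial_{\alpha'}V$ give the covariance of $Z_j$ with the quadratic part of $V$. Together with the constant in item 2, this makes $C_j$.
4. The terms in which both derivatives fall on $Z_\theta$ give the third cumulants of $Z$.
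5. The remaining terms contain $\partial_\alpha V$ and one more first derivative. By (6), they total $\prec T^{1/2}(\rho/T)^{1/2}T^{-1/2}\le\rho^{5/4}$.

Put $D_1P=\sum_j\partial_j\partial_vP[C_j]$ and $D_2=\sum_{i,j,l}\operatorname{cum}(Z_i,Z_j,Z_l)\partial_i\partial_j\partial_l$. We have shown that

$$\frac d{d\theta}\mathbb EP(Z_\theta,V)=\cos\theta\ \mathbb E\Big[\big(D_1+\tfrac12\sin^2\theta\,D_2\big)P(Z_\theta,V)\Big]+O_\prec(\rho^{5/4}). \tag{10}$$

The coefficients of $D_1$ and $D_2$ are $O(T^{-1/2})$. On the right of (10), replacing $V$ by zero thus costs $\prec T^{-1/2}\rho^{1/2}$. Replacing $Z_\theta$ by $G$ then costs $\prec T^{-1/2}(T^{-1/2}+\rho^{5/4})$, by (10) applied to the derivatives of $P$ at $v=0$. Both costs are $\prec\rho^{5/4}$. Integrating over $0\le\theta\le\pi/2$ gives

$$\mathbb EP_0(Z,V)=\mathbb EP_0(G,V)+\mathbb E\big[(D_1+\tfrac16D_2)F_0(G,0)\big]+O_\prec(\rho^{5/4}). \tag{11}$$

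Now $\mathbb EF_0(G+x,v)$ is the integral of the bounded function $h_0$ against a Gaussian density. Its derivatives in $x$, $v$ and $\operatorname{Var}Z$, at $x=0$ and $v=0$, are therefore bounded by constants, with no logarithm. Since $\mathbb EV$ is negligible and $\mathbb E\|V\|^2\le C\rho$, we get $\mathbb EP_0(G,V)=\mathbb Eh_0(G)+O(\rho)$. By (7), we may also take $G$ standard normal at a cost $O(\rho)$.

Finally, $\partial_vF_0(z,0)[C_j]=-\frac12(C_jz)^\top\nabla h_0(z)$. Integrating by parts against $\phi$ turns the main terms of (11) into $\int h_0\,d\Upsilon$.

Together with (9), this bounds the error in (8) by $C\rho+C\ell^{C_0}\rho^{5/4}$ for some constant $C_0$. The theorem follows when $\rho\le\ell^{-4C_0}$, which includes all bandwidths at which higher-order correctness is claimed. When $\rho>\ell^{-4C_0}$, a crude Gaussian approximation suffices; see SM.2. ∎

### A.2. The original sample statistics

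The statistics are unchanged when $g$ is replaced by $\Sigma^{-1/2}g$, apart from a rotation of the vectors $\hat S$ and $S^*$ when $r>1$. We may thus assume $\Sigma=I$. Take $\rho=\rho_T$, and note that $B^{-2}+B/T\ge T^{-2/3}$.

Put $Y_t(\beta)=\kappa_2^{-1/2}g_{T,t}(\beta)$ and $Y_t=Y_t(\beta_0)$. For two sequences $x,y$, let $\langle x,y\rangle$ be their sample covariance matrix, with divisor $T$. Let $|x|_T^2=T^{-1}\sum_t\|x_t\|^2$. Then

$$\hat S=\hat\Sigma^{-1/2}Z,\qquad\hat\Sigma=\langle Y(\hat\beta),Y(\hat\beta)\rangle .$$

**The weights.** Let $K=(k_{t-s})_{t,s\le T}$ and $\Pi=I_T-\mathbf 1\mathbf 1^\top/T$. Then $Z=T^{-1/2}\sum w_sg_s$ and $\langle Y,Y\rangle=\sum a_{su}g_sg_u^\top$, with

$$w=(\kappa_1B)^{-1}K^\top\mathbf 1,\qquad a=(\kappa_2BT)^{-1}K^\top\Pi K .$$

Assumption 8 gives

$$|w_s-1|\le C\big\{B^{-q}+(1+s/B)^{-1-\delta}+(1+(T-s)/B)^{-1-\delta}\big\}.$$

Also $w_{s+1}-w_s=(k_{-s}-k_{T-s})/(\kappa_1B)$. These two facts prove (3).

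The same bound holds for the normalized row sums of $K$, so $|\Pi K\mathbf 1|_2\le CB(\rho T)^{1/2}$. With $|k_j|\le C$ and $\sum|k_j|\le CB$, this proves (4).

Let $e_s=B^{-1}\sum_{t\notin[1,T]}k_{t-s}^2$, so that $\sum_se_s\le CB$. Assumption 8 also gives

$$|Ta_{su}-1|\le C\big\{(1+|s-u|^2)B^{-q}+e_s+e_u+B/T\big\}. \tag{12}$$

Summing against the exponentially decaying covariances yields $\mathbb E\langle Y,Y\rangle=I+O(\rho)$.

**The estimated parameter.** Let $d=\hat\beta-\beta_0$. Let $\dot Y_t$ be defined as $Y_t$, with $\dot g_s-\mathbb E\dot g_s$ in place of $g_s$. Put $y=(\kappa_2B)^{-1/2}\Pi K\mathbf 1$. Up to a term that is constant in $t$, Assumption 9(a) gives $Y_t(\hat\beta)=Y_t+\Delta_t$, where

$$\Delta_t=\dot Y_td+y_t(\mathbb E\dot g_0)d+R_t,\qquad\|R_t\|\le C\|d\|^2B^{-1/2}\sum_s|k_{t-s}|L_s. \tag{13}$$

We work on the event $\|d-T^{-1/2}HZ\|\le\eta_T$, where $\|d\|\le CT^{-1/2}(1+\|Z\|)$. We apply Lemma 5 with $n=24$ to $(g_t,\dot g_t-\mathbb E\dot g_t)$. On this event, $|R|_T$ and $|\Delta|_T$ have $L^8$ norms $O(B^{1/2}/T)$ and $O(\rho^{3/4})$ respectively.

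Define $\mathcal Cx=\sum_j\operatorname{Cov}(g_0,\dot g_jx)+\text{transpose}$. The terms of $\hat\Sigma-\langle Y,Y\rangle$ have the following sizes in $L^4$.

* $\langle\Delta,\Delta\rangle$ is $O(\rho^{3/2})$, and $\langle Y,R\rangle$ is $O(B^{1/2}/T)=O(\rho^{5/4})$.
* $\langle Y,y\rangle=\sum_s(a\mathbf 1)_sg_s$, so its product with $\|d\|$ is $O(\rho^{3/2})$ by (4).
* $\langle Y,\dot Yd\rangle+\langle\dot Yd,Y\rangle-\mathcal Cd$ is $O(\rho^{1/2}T^{-1/2})=O(\rho^{5/4})$, by (12) and Lemma 5.

Define $V$ with $\mathcal L=\mathcal CH$. By Markov's inequality, $\|\hat\Sigma-I-V\|\le C\rho$ and $\|V\|\le1/4$ outside an event of probability $O(\rho)$. Off that event,

$$\hat Q=\|M(V)Z\|^2(1+O(\rho)),\qquad\text{and for }r=1,\quad\hat S=M(V)Z\,(1+O(\rho)).$$

Such dilations change the $\Upsilon$-measure of centered balls and of half-lines by $O(\rho)$, uniformly. So Theorem 4 applies to $\hat Q$ and $\hat S$.

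Since $p_\Upsilon$ is odd, $\Upsilon$ agrees with the Gaussian law on centered balls. Hence $\hat Q$ is within $O(\rho)$ of the $\chi_r^2$ law.

For $r=1$, integrating (5) gives

$$\Upsilon((-\infty,x])=\Phi(x)+\big\{\tfrac16(1-x^2)\,\mathbb EZ^3+\tfrac12x^2\,\mathbb E[ZV]\big\}\phi(x).$$

By (3), (12) and the decay of cumulants, $T^{1/2}\mathbb EZ^3=\gamma+O(\rho)$ and $T^{1/2}\mathbb E[ZV]=\gamma+2\nu+O(\rho)$. This is the expansion of $\hat S$ in Theorem 1.

### A.3. The bootstrap sample statistics

Conditionally on the data, we apply Theorem 4 to the i.i.d. standardized draws, with $w_s=1$, $a=I_T/T$ and $\mathcal L=0$. Conditions (3) and (4) hold because $\rho^3\ge T^{-2}$. Assumptions 3, 4 and 6 are trivial, and (13) shows that the 24th moment of a draw is $O_p(1)$.

The moduli of the empirical characteristic functions of $Y_t(\hat\beta)$ and $Y_t$ differ by at most $\|\tau\|\,|\Delta|_T$. This is $o_p(1)$ uniformly for $\|\tau\|\le2\rho^{-1/3}$. Since $\hat\Sigma\to I$ in probability, Assumption 7 at $\beta_0$ supplies the required Cramér bound.

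The hypotheses of Theorem 4 thus hold with fixed constants, for large $T$, on events of probability arbitrarily close to one. On these events, $M(V)=(I+V)^{-1/2}$ except with bootstrap probability $O(\rho)$. The coefficients in (5) are now $T^{-1/2}$ times third moments of one draw, and it remains to bound these.

By Lemma 5, a joint cumulant of $j$ coordinates of the $Y$'s, $2\le j\le6$, is $O(B^{1-j/2})$. If it involves both $Y_t$ and $Y_u$, it is at most

$$CB^{-1}\sum_{s,s'}|k_{t-s}|\,|k_{u-s'}|\,e^{-c|s-s'|},$$

and this sums over $u$ to $O(B)$. Each term in the covariance of $Y_t^{\otimes3}$ and $Y_u^{\otimes3}$ contains such a cumulant. So $T^{-1}\sum_tY_t^{\otimes3}$ has mean $O(B^{-1/2})$ and variance $O(B/T)$.

Adding $\Delta_t$, centering and standardizing change this average by $O_p(\rho^{1/2})$. The third moments of a draw therefore equal

$$T^{-1}\sum_t\mathbb EY_t^{\otimes3}+O_p(\rho^{1/2})=O_p(B^{-1/2}+\rho^{1/2}). \tag{14}$$

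Now $(TB)^{-1/2}=(B/T)^{1/2}B^{-1}\le\rho$. Hence the coefficients in (5) are $O_p(\rho)$, and the bootstrap law is within $O_p(\rho)$ of the Gaussian law on convex sets. Taking half-lines and centered balls, and comparing with A.2, completes the proof of Theorem 1. ∎

### A.4. Higher-order correctness after the correction

The argument of A.2, with $d=0$ and $H=0$, gives

$$\mathbb P[\tilde S\le x]=\Phi(x)+\frac{\gamma}{6\sqrt T}(2x^2+1)\phi(x)+O(\rho).$$

By Assumption 8, $\sum_i(k_i-k_{i+j})^2\le C(1+j^2)B^{1-q}$. For three times $s,s',s''$ of diameter $D$, Cauchy–Schwarz then gives

$$B^{-1}\sum_{t=1}^Tk_{t-s}k_{t-s'}k_{t-s''}=\kappa_{3,T}+O\big((1+D)B^{-q/2}+e_s+e_{s'}\big).$$

Summing against the third cumulants in (14) yields $\gamma^*=\kappa_2^{-3/2}\kappa_{3,T}B^{-1/2}\gamma+O_p(\rho^{1/2})$. Hence $\hat\varepsilon=\gamma/(6\sqrt T)+O_p(\rho)$.

The set $\{z:z-\varepsilon(2z^2+1)\le x\}$ is an interval or the complement of one. Inverting the map on $|z|\le|\varepsilon|^{-1/2}$ shows that its Gaussian measure is $\Phi(x)+\varepsilon(2x^2+1)\phi(x)+O(\varepsilon^2)$, uniformly in $x$. Corollary 3 now follows from A.3. ∎

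## Supplementary Material

### SM.1. Proof of Lemma 5

Among at most $n$ times of diameter $D$, there is a gap of length at least $D/n$. Replace each coordinate by its conditional expectation on a window whose radius is a third of this gap. By Assumption 3 and interpolation, the error in $L^n$ is $O(e^{-cD})$. By the covariance inequality, all mixed moments then factor across the gap up to $O(e^{-cD})$. This proves the cumulant bound.

Next expand the $n$-th moment of the linear form, or the $(n/2)$-th moment of the centered quadratic form, over partitions of the $n$ indices. Because of the centering, only those partitions remain in which every block meets at least two of the factors $x$.

Within each block, fix the coordinate labels and the time differences. One free time per block remains, and it occurs in at least two factors. Repeated use of Cauchy–Schwarz bounds the sum over the free times by the product of the norms $|x|_2$. The sum over the time differences converges by the cumulant bound. ∎

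### SM.2. Proof of (8) when $\rho>\ell^{-4C_0}$

Here every fixed negative power of $T$ is $O(\rho^{3/2})$, and the derivatives of $h$ are $\prec1$. We may replace $\Upsilon$ by the standard Gaussian law $\Phi_r$. We use Bernstein's blocks and Lindeberg's replacement.

Cut $\{1,\dots,T\}$ into $O(T^{1/2})$ blocks of length at most $T^{1/2}$, separated by gaps of length $3m$. Delete from $Z$ and $V$ the centered terms with an index in a gap. By Lemma 5, this costs $\prec T^{-1/4}$.

Now replace the blocks, from left to right, by independent centered Gaussian blocks with the same covariances. The hybrid sequences retain the bounds of Lemma 5. At each replacement, expand $h(M(V)Z)$ to degree two in the current block. The coefficients depend only on Gaussian blocks and on later blocks. So the two Taylor polynomials have the same expectation, up to a negligible error.

Along the ray that scales the current block, the first and second derivatives of $(Z,V)$ have $L^{10}$ norms $O(T^{-1/4})$ and $O(T^{-1/2})$. Each Taylor remainder is thus $\prec T^{-3/4}$, and their total is $\prec T^{-1/4}$.

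It remains to treat the resulting Gaussian sequence, which we again call $g_s$. Its covariances $c_s=\mathbb E[g_sZ^\top]$ are $O(T^{-1/2})$. Up to negligible errors, they differ from the original ones only at the $O_\prec(T^{1/2})$ times within $3m$ of a gap. So (7) still holds.

The residuals $g_s-c_s(\operatorname{Var}Z)^{-1}Z$ are independent of $Z$. Let $V^\circ$ be the quadratic part of $V$, with the same centering constant, evaluated at these residuals. By (7), $\|V-V^\circ\|_4\le C\rho^{3/2}$. Hence $\|M(V)Z-M(V^\circ)Z\|\le\rho$ outside an event of probability $O(\rho)$.

Given $V^\circ$, the vector $M(V^\circ)Z$ is Gaussian. Expanding its density in $V^\circ$ shows that the law of $M(V^\circ)Z$ is within

$$C\big(\|\mathbb EV^\circ\|+\mathbb E\|V^\circ\|^2+\rho\big)\le C\rho$$

of $\Phi_r$ in total variation. By the bound on boundary neighborhoods, $M(V)Z$ is within $C\rho$ of $\Phi_r$ on convex sets. Averaging over translates of $A$ gives (8). ∎

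### SM.3. Verification of Assumptions 1–9 for Example 2

Take $\mathcal D_t=\sigma(X_t)$. Assumptions 2–4 and 6 are immediate. The characteristic function of $g_t$ has modulus $(1+9\tau^2)^{-1/2}$. So Assumption 5 holds with $\delta=1$, since $10^{-1/2}<e^{-1}$. Assumption 8 was checked in Section 4.1.

The estimator is $\sum w_sX_s/\sum w_s$, projected onto $\mathcal B$. Before projection, its error is $T^{-1/2}Z(1+O(T^{-2/3}))$. Its fourth moment is $O(T^{-2})$, which gives Assumption 1 by Borel–Cantelli. Assumption 9 holds with $\dot g_t=-1$, $L_t=0$, $H=1$ and $\eta_T=T^{-2/3}$, because $\mathbb P[|Z|>T^{1/4}]=O(1/T)$.

For Assumption 7, we may discard the $O(B)$ times outside $[B,T-B]$. Changing $\beta$ shifts all the remaining $g_{T,t}$ by one constant, so $f$ does not depend on $\beta$. Let $A_T(\tau)$ be the average of $e^{i\tau g_{T,t}(\beta_0)}$ over the remaining times.

* Let $1\le|\tau|\le B^2$. The mean of each term has modulus at most $(1+9\tau^2B^{-1}\sum k_j^2)^{-1/2}\le7^{-1/2}$. Split the times into $2B$ classes of independent terms. Hoeffding's inequality gives $\mathbb P[|A_T(\tau)|>1/2]\le CBe^{-cT/B}$.
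* Let $|\tau|>B^2$. The latest observation in $g_{T,t}$ is $X_{t+B-1}$, with coefficient $B^{-3/2}$. Given the earlier observations, the mean of the term has modulus at most $10^{-1/2}$. Azuma's inequality gives $\mathbb P[|A_T(\tau)|>1/2]\le Ce^{-c_0T}$, with an absolute constant $c_0>0$.

The Lipschitz constant of $A_T$ has a bounded second moment. Almost surely, it is therefore at most $T$ for large $T$. Take $\delta<c_0$, and cover $1\le|\tau|\le e^{\delta T}$ by a grid of mesh $1/(4T)$. A union bound and Borel–Cantelli give $f(\beta_0)\le3/4$ almost surely. This is Assumption 7 with $b=1$. ∎
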